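# THE COST OF RESTRICTING THE MAXIMAL HEIGHT OF SELF-ADJUSTING SEARCH TREES

Claude

*Autonomous unpublished manuscript*

Algorithms, binary search trees, restricted height, competitive analysis

Wessner [1] and Itai [2] showed how to compute the best static search tree of height at most $L$, and Wessner pointed out that the computation also reveals what each limit on the worst search costs in average search time. For static trees this cost is small: height $\log n+O(1)$ raises the optimal average $P$ by only $O(\log(P+1))$ [3]. Here we ask the same question for trees that may be rearranged between searches [4]. Bose, Collette, Fagerberg and Langerman [5] proved that any such tree can be kept at height $O(\log n)$ with a constant factor loss. We show that this is false for height $(1+o(1))\log n$, and we determine the loss up to a constant factor for heights near the minimum. For an integer $L\ge\log(n+1)$ put

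$$k=L-\log(n+1),\qquad R=\min\{\log n,\ (\log n/k)^{1/3}\},$$

where logarithms are binary, $n\ge4$, and $R=\log n$ if $k=0$. Theorem 1 gives sequences that an unrestricted tree serves in constant amortized time, but on which every tree of height at most $L$ needs $\Omega(R)$ per search, even if it knows the future. Theorem 2 gives a randomized online tree of height at most $L$ that is $O(R+\log\log n)$-competitive with the best unrestricted offline tree. The bounds match whenever $k\le\log n/(\log\log n)^3$. In particular, one level more than the minimum height costs a factor $\Theta((\log n)^{1/3})$.

Earlier separations of this kind, for skip lists and B-trees [6] and for weight-balanced trees [7], use a balance condition at every node and do not apply to a bound on the height alone. Earlier competitive trees with worst-case guarantees [5, 8] give $O(\log n)$ with a leading constant larger than one. Nearly minimal height has been studied for insertions and deletions [9, 10], and we borrow from that work the view of a low tree as a perfect tree with vacant places. We also use Wilber's alternation argument and bit-reversal order [11], the preferred paths of tango trees [12], and a division of cost among nested blocks like that of [13].

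We use the usual model of competitive analysis, with searches only. The keys are $1,\dots,n$. The *height* $h(y)$ of a key is the number of keys on a longest downward path from it, and the height of a tree is that of its root. An *execution* of $X=x_1,x_2,\dots$ starts from any tree. In step $t$ it *touches* a set $Q_t$ that contains $x_t$ and is closed under taking ancestors. It may rearrange $Q_t$, keeping intact the subtrees that hang from it, and it pays $|Q_t|$. Other computation is free. The execution is *$L$-restricted* if the tree has height at most $L$ initially and after every step. Let $\mathrm{OPT}(X)$ be the least cost of an execution, and $\mathrm{OPT}_L(X)$ that of an $L$-restricted one. An online algorithm is *$c$-competitive* if its expected cost on every $X$ is at most $c\,\mathrm{OPT}(X)+O(n)$.

The cube root has the following informal explanation. A key can be lifted only by using vacant room near it. If room is kept at every $\ell$-th level, each such level can afford a vacant fraction of about $k\ell/\log n$. A lifted key is then reached in about $\ell$ moves. Carrying the room to another key costs about $\log n/(k\ell)$, and this is needed for one in $\ell$ changes of direction. The two costs agree when $\ell^3=\log n/k$.

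**Lemma 1.** Consider a series of consecutive steps.

(a) An untouched key keeps its subtree. The touched keys include all their ancestors in the tree at the start of the series.

(b) If two adjacent intervals of keys are both touched, then a single step touches both.

**Proof.** The subtree of $y$ is unchanged until one of its keys is touched, and that step touches $y$. This gives (a). The union of the two intervals has a top key, which is an ancestor of all its other keys. A step that touches the union touches its old and its new top key, and other steps do not change the top key. If no step touches both intervals, the top key therefore stays in one of them, and the other is never touched. ∎

Suppose that an interval is halved repeatedly into pieces. A step *cuts* one of the intervals so obtained if it touches both halves. A step that touches $p\ge1$ pieces makes $p-1$ cuts. By Lemma 1(b), a series of steps that touches $p$ pieces makes at least $p-1$ cuts.

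We begin with the lower bound. A *placement* of an interval $A$ of keys is a strictly increasing integer function $\pi$ on $A$ such that $2^{h(y)-1}$ divides $\pi(y)$ for every $y$. Let $K(A)$ be the least possible value of $\pi(\max A)-\pi(\min A)+1$. It depends only on the heights of the keys in $A$. Clearly $K(A)\ge|A|$, and $K(A\cup A')\ge K(A)+K(A')$ for adjacent intervals. Moreover,

$$K(A)<2^i\quad\text{if all keys of }A\text{ have height at most }i. \tag{1}$$

To see this, embed the subtree of the top key of $A$ in the perfect tree on $1,\dots,2^i-1$, root on root.

Let $N=2^m$ be the largest power of two not exceeding $n$. In a tree of height at most $L$,

$$K([1,N])\le 2^L-1-(n-N)\le N+2N(2^k-1)\le4^kN. \tag{2}$$

Let $r$ be a large power of two with $4r\le m$, and put

$$s=r^2,\qquad q=2^{2r},\qquad B=\lfloor m/4r\rfloor .$$

For $0\le e\le B$ divide $[1,N]$ into *blocks* of order $e$, each of $2q^e$ consecutive keys. A block of order $e\ge1$ consists of $q$ blocks of order $e-1$, called its *units*. Divide it into $2^r$ equal parts, and call their midpoints its *sites*, numbered from 0. Each site is a boundary between two units. A *visit* to the block requests the two keys next to a site, in increasing order. The $a$-th visit, for $a=0,1,\dots$, uses the site whose number is the reversal of the $r$ lowest bits of $\lfloor a/r\rfloor$. Thus, for $p\le r$, any $r2^p$ consecutive visits send exactly $r$ visits to each of the $2^p$ equal parts of the block.

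Let $\beta$ be the number of blocks of order $B$, so that $\beta\ge2^{m/2-1}\ge m$. In one *turn* we take $e=1,\dots,B$ in succession and visit the next $\beta$ blocks of order $e$, going cyclically from left to right. A block of order $e$ is visited once in every $q^{B-e}$ turns. The resulting sequence is periodic. Let $X$ consist of any number of its complete cycles.

**Lemma 2.** $\mathrm{OPT}(X)=O(|X|)$.

**Proof.** Treat each pair $\{2p,2p+1\}$, $1\le p<N/2$, as one node. Arrange these nodes in a perfect tree and hang the other keys below it. The boundaries between the units of a block form a perfect tree of $2r$ levels within it. In each of these small trees, keep the site of the next visit rotated to the top. This adds at most one level for each order, so all sites have depth $O(m)$.

For the $\beta$ visits of one order in one turn, let $S$ consist of their sites and all ancestors of these. Such an ancestor is a boundary between two of the $\beta$ blocks, or an ancestor of the first or last site. Hence $|S|=O(\beta+m)=O(\beta)$. When a block is about to change its site, add to $S$ the paths to the old and new sites in its perfect tree. This adds $O(r)$ keys once in $r$ visits.

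The first step rearranges $S$ so that the requested keys form a right path from the root. Each further step rotates the next of them to the root, at cost 2. The last step touches $S$ again and puts it in the required form. ∎

Define the *loss* of a block $I$ of positive order by

$$\lambda(I)=\ln\frac{K(I)}q-\frac1q\sum_{U}\ln K(U),$$

where $U$ ranges over its units. It is nonnegative by concavity. The average loss in order $e$ is the difference between the averages of $\ln(K(I)/|I|)$ in orders $e$ and $e-1$. By (2) and concavity, every tree of height at most $L$ therefore satisfies

$$\sum_{e=1}^B(\text{average loss in order }e)\le2k. \tag{3}$$

If a step touches $p\ge1$ units of $I$, we *charge* $p-1$ to $I$. The charges of step $t$ to all blocks telescope to at most $|Q_t|$.

An *epoch* of a block $I$ of order $e$ consists of $V=r2^r$ consecutive *periods* of $q^{B-e}$ turns each, starting at any turn. Period $v$, for $0\le v<V$, contains one visit to $I$, at a site $z_v$. Let $T_v$ be the tree at the start of this period; a subscript $v$ refers to this tree. For a small constant $\delta$, call the epoch *cheap* if

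$$\lambda_0(I)\le\frac{\delta^2}s,\qquad \frac1V\sum_v\lambda_v(I)\le\frac{\delta^2}s,\qquad \text{its total charge to }I\text{ is at most }\delta^2rV.$$

We shall show that no epoch is cheap. Until the end of Lemma 5, suppose that we have a cheap one. Constants in $O(\cdot)$ do not depend on $\delta$, and $r$ is large in terms of $\delta$. Call $T_v$ *tight* if $\lambda_v(I)\le\delta/s$. At most $\delta V$ of the trees are not tight.

Put $\kappa=K_0(I)/q$ and $\gamma=2\kappa$. A unit $U$ is *solid* if it is untouched throughout the epoch and $\kappa/2\le K_0(U)\le2\kappa$. Let $M$ be the sum of $K_0(U)$ over the solid units. For $y\in I$ let $u(y)$ be the same sum over the solid units that precede the unit of $y$. For a site $z$, let $u(z)$ be the value at the key on its right.

**Lemma 3.** (a) The fraction $\varphi$ of units that are not solid is at most $11\delta^2/s$, and $q\kappa/4\le M\le q\kappa$.

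(b) For each $v$ there are a placement $\pi_v$ of $I$ in $T_v$ and nonnegative weights $\nu_v$ on the keys of $I$ such that, for $y<y'$,

$$\bigl|\pi_v(y')-\pi_v(y)-(u(y')-u(y))-\nu_v((y,y'])\bigr|\le\gamma .$$

If $T_v$ is tight, then $\nu_v(I)=O(\delta M/s)$.

(c) If $2^i\ge3\gamma$, every real interval of length $2^{i+1}$ in $[0,M]$ contains $u(y)$ for some key $y$ with $h_v(y)>i$.

**Proof.** Let $x_U=qK_v(U)/K_v(I)$ and $\psi(x)=x-1-\ln x\ge0$. Averaging over the units,

$$\lambda_v(I)=(1-\operatorname{avg}x_U)+\operatorname{avg}\psi(x_U),$$

and both terms are nonnegative. Outside $[1/2,2]$ we have $\psi(x)\ge(1+x)/10$. So $x_U$ lies outside this range at $v=0$ for at most a fraction $10\delta^2/s$ of the units. At most $1+\delta^2rV\le\delta^2q/s$ units are touched. This proves (a).

Solid units keep their value of $K$, and $x\le2+10\psi(x)$ for all $x>0$. Hence

$$M/K_v(I)\ge1-2\varphi-10\lambda_v(I).$$

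Let $\pi_v$ attain $K_v(I)$. Counting the solid units strictly between two keys $y\le y'$ gives

$$\pi_v(y')-\pi_v(y)\ge u(y')-u(y)-\gamma .$$

Therefore the nondecreasing function $\sigma(y)=\max_{y'\le y}(\pi_v(y')-u(y'))$ exceeds $\pi_v(y)-u(y)$ by at most $\gamma$. Let $\nu_v(y)=\sigma(y)-\sigma(y-1)$, with weight zero on the first key. The total weight is at most $K_v(I)-M+2\gamma$, and $\gamma\le8M/q$. This proves (b).

In (c), the keys mapped into the real interval form an interval $A$ on which $u$ varies by at least $2^{i+1}-2\gamma$. Thus $K_v(A)\ge2^{i+1}-3\gamma\ge2^i$, and (1) applies. ∎

The lemma says that the solid units act as a fixed ruler for the whole epoch. The weights $\nu_v$ are the vacant room along it, and there is usually little of it.

Define $j_1$ by $M/200<s2^{j_1}\le M/100$, and put $j_0=j_1-r/2$. The integers from $j_0$ to $j_1$ are the *scales*. Since $\gamma\le8M/q$, we have

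$$\gamma\le2^{j_0}/(16s). \tag{4}$$

For a scale $j$ and a site $z$ put

$$W_j(z)=[u(z)-s2^j,\ u(z)+s2^j],\qquad D_j=r2^{j_1-j}.$$

A site $z$ is *regular* if $M/100\le u(z)\le99M/100$ and, for every site $z'$ to its right, at least half of the units between $z$ and $z'$ are solid. The first condition fails for at most a fraction $2(1/50+\varphi+2^{-r})$ of the sites. The second fails for at most a fraction $2\varphi$, because the failing sites can be covered greedily, from the left, by disjoint intervals $[z,z')$ in which most units are not solid.

Two regular sites that are $d$ units apart differ in $u$ by at least $d\kappa/4\ge dM/4q$. So the regular sites whose $u$-values lie in an interval of length $s2^j$ belong to at most two of the $2^{j_1-j}$ equal parts of $I$. It follows that

$$\begin{gathered}\text{any }D_j\text{ consecutive periods contain at most }2r\text{ visits to regular sites}\\ \text{whose }u\text{-values lie in a given interval of length }s2^j.\end{gathered} \tag{5}$$

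Call period $v$ *ordinary* if $z_v$ is regular, $T_v$ is tight, $v\ge D_{j_0}$, and for every $D\le v$ at least half of $T_{v-D},\dots,T_{v-1}$ are tight. By the same greedy covering, the last condition fails for at most $2\delta V$ periods. Each site is visited $r$ times in the epoch, so at least $V/2$ periods are ordinary.

For $H\subseteq I$ let $\mu_i(H)$ be the measure of the set of real numbers within distance $s2^i$ of $u(H)$, and put

$$\Gamma_j(H)=\sum_{i=j_0}^j\mu_i(H).$$

A *strong $j$-reserve* at $z$ in $T_v$ is a set $H$ with

$$u(H)\subseteq W_j(z),\qquad \nu_v(H)\ge2^j/2,\qquad \Gamma_j(H)\le Cs2^j.$$

A *weak $j$-reserve* is defined in the same way with $2^j/8$ and $C's2^j$. The absolute constants $C\ge5$ and $C'$ are fixed in the next proof. A reserve is vacant room near $z$ that is concentrated in few places.

A *cell of level $i$* is a real interval $[a2^{i+2},(a+1)2^{i+2})$ with $a$ an integer. We identify it with the keys that $u$ maps into it. Cells are unions of units, so the number of cells cut by a step is at most its charge to $I$.

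For an ordinary period $v$ and a scale $j$, let $b_i$ be the number of cuts of level-$i$ cells inside $W_j(z_v)$ during periods $v-D_j,\dots,v-1$. Call $v$ *busy at scale $j$* if

$$\sum_{i=j_0}^j2^{-(j-i)/2}\,b_i\ge s/16 .$$

**Lemma 4.** Let $v$ be ordinary and not busy at a scale $j>j_0$. Suppose that $T_v$ has a strong $(j-1)$-reserve at $z_v$ but no strong $j$-reserve there. Then every $T_w$ with $v-D_j\le w<v$ has a weak $j$-reserve at $z_v$.

**Proof.** We consider only cells inside $W_j=W_j(z_v)$ and only cuts during periods $v-D_j,\dots,v-1$. The cut cells of level $i$ have total length

$$Z_i\le s2^j\,2^{-(j-i)/2}.$$

By Lemma 1(b), an uncut cell of level $i$ has an untouched half. By Lemma 3(c) this half contains a key whose height exceeds $i$, in both $T_v$ and $T_w$. Choose one such key as the *anchor* of the cell.

Each of the two components of $W_j\setminus W_{j-1}$ contains at least $s/8-2>s/16$ cells of level $j$, and hence an anchor of level $j$. Let $y_-$ and $y_+$ be such anchors, one in each component, and put $A=(y_-,y_+]$.

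The anchors of levels $i,\dots,j$ divide $A$ into intervals $(y,y']$, called *$i$-runs*. The *gain* of a run is

$$\Delta((y,y'])=(\pi_w(y')-\pi_w(y))-(\pi_v(y')-\pi_v(y)).$$

Gains are additive, and the gain of an $i$-run is a multiple of $2^i$. There are at most $s2^{j-j_0}$ runs of the lowest level. So by Lemma 3(b) and (4), every union $G$ of runs satisfies

$$|\nu_w(G)-\nu_v(G)-\Delta(G)|\le2^j/8. \tag{6}$$

We claim that for every $H\subseteq A$ there is a set $G\subseteq A$ with

$$\nu_w(G)\ge\min\{2^j,\ \nu_v(H)+\Delta(A)\}-2^j/8, \tag{7}$$

$$\Gamma_j(G)\le C_0\,(\Gamma_j(H)+s2^j), \tag{8}$$

where $C_0$ is an absolute constant.

Put $G_{j+1}=A$. For $i=j,\dots,j_0$, let $G_i$ consist of the $i$-runs that meet $H$, together with certain *extra* runs. The candidates for extra runs are the $i$-runs in $G_{i+1}$ that miss $H$ and have positive gain. We take all of them if there are at most $2^{j-i}$, and otherwise any $2^{j-i}$ of them.

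At every level, either $\Delta(G_i)\ge\Delta(A)$ or the extra runs have total gain at least $2^j$. Indeed, if some candidates are left out, the second alternative holds. If none is left out, we discard only runs of nonpositive gain, which preserves either alternative. With (6), this proves (7) for $G=G_{j_0}$.

To prove (8), fix a scale $i\le j$ and put

$$\rho=s2^i,\qquad i'=i+\min\{\lfloor(j-i)/2\rfloor,\ \log s\}.$$

We have $G\subseteq G_{i'}$, and cells of level $i'$ have length at most $4\rho$. Call an $i'$-run $(y,y']$ *long* if $u(y')-u(y)>16\rho$, and *short* otherwise. Every cell of level $i'$ strictly between $u(y)$ and $u(y')$ is cut, so cut cells cover at least half of a long run. The long runs therefore contribute at most $3Z_{i'}$ to $\mu_i(G)$.

The short runs that meet $H$ contribute only points within $17\rho$ of $u(H)$, and these have measure at most $17\mu_i(H)$. The short extra runs contribute at most $18\rho\,2^{j-i'}$. Hence

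$$\mu_i(G)\le17\mu_i(H)+s2^j\Bigl(3\cdot2^{-(j-i)/4}+18\cdot2^{-\lfloor(j-i)/2\rfloor}+18/s\Bigr).$$

There are fewer than $s$ scales, so summing over $i$ gives (8). The same argument proves the claim with $v$ and $w$ interchanged and $\Delta$ replaced by $-\Delta$.

Put $C=\max\{C_0,5\}$. If $\Delta(A)<0$, then $-\Delta(A)\ge2^j$. The interchanged claim with $H=\emptyset$ then gives a strong $j$-reserve in $T_v$, contrary to the hypothesis. So $\Delta(A)\ge0$.

Now let $H$ be the strong $(j-1)$-reserve. It lies in $A$, and it has $\nu_v(H)\ge2^j/4$ and $\Gamma_j(H)\le(C/2+3)s2^j$. By (7) and (8), $G$ is a weak $j$-reserve in $T_w$, with $C'=C_0(C/2+4)$. ∎

Thus, unless much work has been done nearby, the room used by a visit has been waiting for it for $D_j$ periods. This is why knowledge of the future does not help.

**Lemma 5.** There are absolute constants $\delta>0$ and $r_0$ such that no epoch is cheap if $r\ge r_0$.

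**Proof.** We count the ordinary periods $v$ of a cheap epoch.

**Case 1.** *$T_v$ has no strong reserve at $z_v$, at any scale.* For a scale $i$, let $y_i$ and $y_i'$ be the nearest keys of height greater than $i$ on the two sides of $z_v$. By Lemma 3(c) they lie in $I$, and $d_i=u(y_i')-u(y_i)\le2^{i+2}$. Each is a requested key or an ancestor of one, so by Lemma 1(a) it is touched in period $v$.

Suppose that $d_i\le2^{i-2}$. Since $\pi_v(y_i')-\pi_v(y_i)\ge2^i$, the set $H=(y_i,y_i']$ has

$$\nu_v(H)\ge2^i-2^{i-2}-\gamma\ge2^i/2,\qquad \Gamma_i(H)\le r2^{i-2}+4s2^i\le5s2^i.$$

It would be a strong reserve. Hence $2^{i-2}<d_i\le2^{i+2}$ at every scale, and $d_{i+4}>d_i$. So period $v$ touches more than $r/8+1$ units and is charged at least $r/8$. There are at most $8\delta^2V$ such periods.

**Case 2.** *Period $v$ is busy at some scale.* By (5), one cut of a level-$i$ cell is counted at a scale $j\ge i$ by at most $4r$ ordinary periods, each time with weight $2^{-(j-i)/2}$. Its total weight is at most $16r$. There are at most $\delta^2rV$ cuts and $s=r^2$, so there are at most $256\delta^2V$ such periods.

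**Case 3.** *Neither case applies.* Since $T_v$ is tight, $\nu_v(I)=O(\delta2^{j_1})$. For small $\delta$ there is therefore no strong $j_1$-reserve. Let $j(v)-1$ be the largest scale with a strong reserve at $z_v$. Then Lemma 4 applies with $j=j(v)$.

Fix a tight $T_w$, and let $\mathcal P_w$ be the set of periods $v$ of this case with $v-D_{j(v)}\le w<v$. We use a covering argument of Vitali type. Choose $v\in\mathcal P_w$ with $j=j(v)$ largest, and let $G$ be its weak reserve in $T_w$. Remove every $v'$ for which $W_{j(v')}(z_{v'})$ meets $u(G)$; this includes $v$. Repeat until nothing remains. The chosen reserves are disjoint.

A period $v'$ removed by $G$, with $j(v')=i\le j$, lies in $(w,w+D_i]$, and $u(z_{v'})$ is within $s2^i$ of $u(G)$. This neighborhood can be covered by $2\mu_i(G)/(s2^i)$ intervals of length $s2^i$. By (5), the sum of $2^{j(v')}$ over the periods removed by $G$ is therefore at most

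$$4r\,\Gamma_j(G)/s\le4C'r2^j\le32C'r\,\nu_w(G).$$

Adding over the chosen reserves,

$$\sum_{v\in \mathcal P_w}\frac1{D_{j(v)}}\le\frac{32C'\nu_w(I)}{2^{j_1}}=O(\delta).$$

Each period $v$ of this case belongs to $\mathcal P_w$ for at least $D_{j(v)}/2$ tight trees $T_w$. Summing over $w$ shows that there are $O(\delta V)$ such periods.

For small $\delta$ the three cases together contain fewer than $V/2$ periods, a contradiction. ∎

**Theorem 1.** For all $n\ge4$ and $L\ge\log(n+1)$ there are arbitrarily long sequences $X$ with

$$\mathrm{OPT}(X)=O(|X|),\qquad \mathrm{OPT}_L(X)=\Omega(R\,|X|).$$

The implied constants are absolute.

**Proof.** If $R$ is bounded by a constant, a sequence repeating one key suffices. Otherwise choose a power of two $r\ge r_0$, with $r=\Omega(R)$, such that $4r\le m$ and $64kr^3\le\delta^2m$. Then $2k/B\le16kr/m\le\delta^2/(4s)$. Take the sequence $X$ of Lemma 2 and an optimal $L$-restricted execution of it. At an extra cost of at most $n$, let the last step restore the initial tree, so that time may be regarded as cyclic.

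Choose uniformly an order $e\in\{1,\dots,B\}$, a block of that order, and the first turn of an epoch. By (3), each $\lambda_v(I)$ has expectation at most $\delta^2/(4s)$. By Markov's inequality, the first two conditions for a cheap epoch hold together with probability at least $1/2$. By Lemma 5, the expected charge of the epoch is then at least $\delta^2rV/2$.

All orders receive equally many visits. The expected charge is therefore $V$ times the total charge, divided by the number $|X|/2$ of visits. Thus

$$\mathrm{OPT}_L(X)+n\ge\delta^2r|X|/4,$$

which proves the theorem for sufficiently long $X$. ∎

We turn to the upper bound. We may assume $L\le3\log(n+1)$, since otherwise we can lower $L$ to $\lfloor3\log(n+1)\rfloor$. Put

$$\ell=\lceil(L/k)^{1/3}+\log L\rceil+12 .$$

If $k=0$ or $\ell>L/2$, then $\log n=O(R+\log\log n)$ and a fixed balanced tree suffices. Assume otherwise, so that $\ell=O(R+\log\log n)$. Let $g\ge4$ be the least integer with $2^g\ge12L/(k\ell)$, and put

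$$\alpha=1-6/2^g,\qquad E=\lfloor L/\ell\rfloor-1 .$$

Then $2^g\le24\ell^2\le2^\ell$ and $\alpha\ge5/8$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we also have $2^L\alpha^E\ge2^{L-k}=n+1$.

Choose $\theta\in\{0,\dots,\ell-1\}$ uniformly; this is the only random choice. Put $L_e=L-\theta-e\ell$. We build a fixed *reference tree* as follows. Its top is a perfect binary tree of height $\theta$, whose leaves are the *pages* of layer 0. A page of layer $e<E$ has $\alpha2^\ell$ children in layer $e+1$. They are divided into $2^g-6$ *bundles* of $2^{\ell-g}$ consecutive children, numbered from 0. The members of layer $E$ are *terminals*, which are perfect binary trees of height $L_E<2\ell$.

The reference tree has $2^L\alpha^E$ leaves, numbered from 1. We describe search trees as full binary trees on these leaves, key $x$ being the node that separates leaves $x$ and $x+1$. The leaves beyond $n+1$ are deleted at the end. Here and below, deleting leaves includes suppressing nodes left with one child. This final deletion increases none of our bounds.

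Each page has a *preferred* child, initially arbitrary. Following preferred children leads along a *chain* to a terminal. The preferences determine the search tree, by the following recursive definition of a tree $S(P)$ for each page or terminal $P$. A terminal is its own tree.

Let the preferred child of a page $P$ lie in bundle $b$. Make every bundle a perfect binary tree, and take a perfect tree of height $g$ whose leaves are *slots* $0,\dots,2^g-1$. Hang a bundle $a<b$ in slot $a$, and a bundle $a>b$ in slot $a+6$. Put bundle $b$ in place of the subtree formed by slots $4\lceil b/4\rceil,\dots,4\lceil b/4\rceil+3$, which lie between $b$ and $b+6$. Delete the unused slots, and replace each nonpreferred child $c$ by $S(c)$. The result is the *frame* of $P$.

In the frame, the preferred child has depth at most $\ell-2$ and the other children have depth at most $\ell$. Let $\mathrm{Left}(P)$ and $\mathrm{Right}(P)$ be the frame restricted to the leaves on the left and on the right of the preferred child. Either may be empty.

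Let $P,P_1,P_2,\dots$ be the chain from $P$. We obtain $S(P)$ from the frame by filling the place of $P_1$. If $P_1$ is a terminal, we put it there. Otherwise we put there the three trees $\mathrm{Left}(P_1)$, $Y$ and $\mathrm{Right}(P_1)$, joined by at most two nodes. The tree $Y$ is formed from a fixed perfect tree with at least $2E+1$ slots and height at most $\ell$. A page $P_i$ with $i\ge2$, of layer $e$, puts $\mathrm{Left}(P_i)$ in slot $e$ and $\mathrm{Right}(P_i)$ in slot $2E-e$. The terminal of the chain goes in slot $E$, and unused slots are deleted.

The whole search tree is the top of the reference tree with $S(P)$ substituted for each page $P$ of layer 0. A chain that starts in layer 0 is a *top chain*.

**Lemma 6.** (a) The search tree has height at most $L$. The leaves of the terminal of a top chain have depth $O(\ell)$.

(b) Let a page $P$ on a top chain switch its preference from a child $c$ in bundle $b$ to a child $c'$ in bundle $b'$. Then only $O(\ell+|b-b'|)$ keys have their subtrees changed.

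**Proof.** We show by downward induction on $e$ that $S(P)$, $\mathrm{Left}(P)$ and $\mathrm{Right}(P)$ have height at most $L_e$ for a page $P$ of layer $e$. Only the preferred place in $S(P)$ needs attention, and only when $P_1$ is a page. The tree $Y$ has height at most $\ell+L_{e+2}=L_{e+1}$. So the preferred place receives a tree of height at most $L_{e+1}+2$, at depth at most $\ell-2$. The second assertion of (a) is immediate from the construction.

For (b) it suffices to partition the leaves into $O(\ell+|b-b'|)$ subtrees that occur in both the old and the new tree. There are at most $\theta$ such subtrees hanging from the path to the first page of the top chain. The remaining leaves belong to the frame of $P$, or to one of three segments: the top chain above $P$, the chain from $c$, and the chain from $c'$.

The first two pages of a segment may change their roles in the construction, but their frames do not change. Each of these frames has at most $\ell$ subtrees hanging from the path to the preferred child. These are subtrees of the search tree whether the page appears as a frame or as Left and Right.

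The other pages of the segments occupy the same slots of a tree $Y$ before and after the switch. They fill at most six intervals of slots, each a union of $O(\ell)$ complete subtrees of the slot tree. The two terminals are unchanged.

Finally consider the frame of $P$, and suppose $b\le b'$; the other case is symmetric. The bundles before $b$ and after $b'$ keep their slots and form at most $2g$ common subtrees. Each bundle strictly between is one common subtree. Bundles $b$ and $b'$, without $c$ and $c'$, form at most $2\ell$ more. None of these subtrees contains a preferred child, so all occur in both search trees. ∎

**Theorem 2.** For all $n\ge4$ and $L\ge\log(n+1)$ there is a randomized online algorithm whose executions are always $L$-restricted and whose expected cost on every $X$ is

$$O\bigl((R+\log\log n)\,\mathrm{OPT}(X)+n\bigr).$$

**Proof.** On request $x$, make each page on the reference path to leaf $x$ prefer the next member of that path. Touch the ancestors of key $x$ and the keys whose subtrees change, and form the new tree. This set is closed under taking ancestors.

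For the analysis, perform the switches from the top down, so that each occurs on a top chain. An old ancestor of $x$ whose subtree does not change is also a new ancestor of leaf $x$. By Lemma 6, the step therefore costs $O(\ell)$, plus $O(\ell+|b-b'|)$ for each switch.

Regard the leaf numbers below a page $P$ as an interval $J$ of keys, and let $|P|$ be their number. The first request in $J$ causes a cost $O(\ell^2)$ at $P$. Only $O(n/2^\ell+E)$ pages receive requests, so these costs total $O(n)$. A later switch, caused by a request $x$ whose predecessor in $J$ was $x'$, costs

$$O\bigl(\ell+2^g|x-x'|/|P|\bigr). \tag{9}$$

Let $Q_1,Q_2,\dots$ be the touched sets of an optimal unrestricted execution, and consider its steps from the one serving $x'$ to the one serving $x$. By Lemma 1(b), for each boundary between consecutive keys that separates $x'$ from $x$, one of these steps touches $J$ on both sides of that boundary. For a given page, a step belongs to at most two such series.

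It follows that the number of later switches at $P$ is at most twice the number of steps that touch keys under two different children of $P$. Step $t$ does this for fewer than $|Q_t|$ pages. So the first terms in (9) total $O(\ell\,\mathrm{OPT}(X))$.

It follows in the same way that, at the page $P$,

$$\sum|x-x'|\le2\sum_t\operatorname{diam}(Q_t\cap J).$$

We sum $\operatorname{diam}(Q_t\cap J)/|P|$ over all pages and all $\ell$ values of $\theta$. Two consecutive members $y<y'$ of $Q_t$ contribute $(y'-y)/|P|$ for each page that contains both. There is at most one such page for each value of $\tau=\theta+e\ell$, and its size is

$$|P|=2^{L-\tau}\alpha^{E-\lfloor\tau/\ell\rfloor}.$$

These sizes decrease by a factor of at least $2\alpha\ge5/4$ when $\tau$ increases by one, and only sizes greater than $y'-y$ count. So the pair contributes at most 5, and the whole sum is at most $5|Q_t|$. The expected total of the second terms in (9) is therefore

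$$O(2^g/\ell)\,\mathrm{OPT}(X)=O(\ell\,\mathrm{OPT}(X)).$$

Since $|X|\le\mathrm{OPT}(X)$, the proof is complete. ∎

The two theorems together give the result announced at the beginning.

**Corollary.** Suppose that $0\le k\le\log n/(\log\log n)^3$. Then the supremum of $\mathrm{OPT}_L(X)/\mathrm{OPT}(X)$ over sequences of length at least $n$, and the best competitive ratio of an $L$-restricted randomized online algorithm, are both

$$\Theta\bigl(\min\{\log n,\ (\log n/k)^{1/3}\}\bigr).$$

Theorem 1 holds for every $k$. A tree that is within a constant factor of the unrestricted optimum must therefore sometimes reach height $(1+\Omega(1))\log n$, whether or not the dynamic optimality conjecture of [4] is true. At the other extreme, when $k\le1/\log^2n$, no method of rearrangement has an asymptotically better ratio than a fixed balanced tree.

The construction also gives a deterministic algorithm. Fix $\theta=0$ and replace the cube root by a square root in the definition of $\ell$. Then $2^g=O(\ell)$, every switch costs $O(\ell)$, and the competitive ratio is $O((\log n/k)^{1/2}+\log\log n)$. We do not know whether a deterministic online algorithm can attain the cube root. We also leave open the exact loss for $k>\log n/(\log\log n)^3$, where our bounds differ by the additive term $\log\log n$.
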